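\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\osc}{osc}
\newcommand{\R}{\mathbb R}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{Remark}{Remark}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}

\begin{document}
\title{Finite-Time Stabilization of Constant-Rank Nonholonomic Systems by Blind Switching Between Two Static Feedbacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study finite-time stabilization when no single mode can be made stabilizing and the switching signal cannot be designed. The plant is a smooth driftless system on $\R^n$ that satisfies the Lie algebra rank condition and admits a smooth feedback without equilibria. Every bracket-generating system of constant rank is of this kind. We construct two continuous, bounded, time-invariant feedbacks that share a non-increasing Lyapunov function, so that the origin is stable under arbitrary switching. The origin is globally finite-time stable under every signal that keeps switching with a positive dwell time, and the same two feedbacks serve for all dwell times. Brockett's obstruction is thus overcome without a designed waveform and without state-dependent switching logic. For underactuated plants in this class, we then determine exactly which scalar signals can give uniform asymptotic stability by mixing two static feedbacks. One smooth pair works for all of them, including a single sinusoid of any frequency. Asymptotic stabilization by these signals extends to the same plants with an integrator on each input. An example shows that the assumption on equilibria cannot be dropped.
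\end{abstract}

\begin{IEEEkeywords}
Finite-Time Stability; Switched Systems; Nonholonomic Systems; Dwell Time.
\end{IEEEkeywords}

\section{Introduction}
A basic reason for switching between controllers is that some plants cannot be stabilized by any one continuous feedback. The standard examples are nonholonomic systems, such as wheeled vehicles, which are controllable but violate the necessary condition of Brockett \cite{brockett,zabczyk}. The general remedies add a carefully designed component to the controller: either a time dependence, or a supervisor that watches the state and decides when to switch. This paper asks whether that component has to be designed at all. We call switching \emph{blind} if the signal is generated outside the loop, without reference to the state, and its timing is unknown to the designer. We show that blind switching between two static feedbacks is enough for global convergence in finite time, for every smooth bracket-generating driftless system of constant rank on $\R^n$.

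\subsection{Stabilization by time-varying feedback}
Coron \cite{coron92} proved that every bracket-generating driftless system is globally asymptotically stabilized by a smooth time-periodic feedback. His method uses trajectories with controllable linearization, and he showed in \cite{coron94} that generic feedbacks without equilibria produce such trajectories. Pomet \cite{pomet} gave an explicit design that adds Jurdjevic--Quinn damping \cite{jq} to a periodic motion along one vector field. The designs in \cite{mps} generate Lie brackets by oscillating inputs, and \cite{ghz} has recently obtained local hyperexponential convergence of sampled solutions in this way. In these general results the waveform is part of the design. For chained systems it is known that broad classes of exciting signals give asymptotic stability \cite{samson,lpt}. Those arguments use the global chained coordinates.

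\subsection{Stabilization by switching}
Logic-based switching stabilizes the nonholonomic integrator \cite{hm}. Hybrid controllers for general nonlinear systems can be built from patchy \cite{gpt} or synergistic \cite{mst} families of Lyapunov functions. Patchy feedbacks reach a given neighborhood of the origin in nearly minimal time \cite{ab}, and hybrid feedbacks give quasi-minimal-time stabilization of analytic driftless systems without singular minimizers \cite{pt}. In each case the state determines when a switch occurs.

\subsection{Related work on FTS}
Finite-time stability (FTS) combines Lyapunov stability with exact arrival at the origin \cite{bb}. Coron \cite{coron95} obtained local FTS by continuous periodic feedback for a large class of locally controllable systems, drift included. Switching designs give FTS for chained systems \cite{hwx}, and \cite{lpe} treats switched linear systems whose modes are each made finite-time stable.

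Our starting point is the work of Garg and Panagou \cite{gp}. They give multiple Lyapunov function conditions for FTS of switched and hybrid systems with unstable modes. Their conditions combine stability of the switched system with one FTS mode, which has a dwell time and is active for a long enough total time. For an underactuated driftless plant, continuous feedback cannot produce such a mode. We show that stability under arbitrary switching and FTS under a dwell time can nevertheless be obtained together. Activation time is replaced by a count of switches.

\subsection{Contributions}
All results concern smooth driftless systems on $\R^n$ that satisfy the Lie algebra rank condition and admit a smooth feedback without equilibria (Assumptions \ref{as:larc} and \ref{as:nz}).

\textbf{FTS under blind switching}: There are two continuous static feedbacks such that the origin is stable under every switching signal, and globally FTS under every signal with infinitely many switches and a positive dwell time (Theorem \ref{th:main}). The feedbacks do not depend on the dwell time. To our knowledge, even asymptotic stabilization by blind dwell-time switching was not known for this class of plants.

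\textbf{The stabilizing signals}: For underactuated plants we give a necessary and sufficient condition on a scalar signal for it to yield uniform asymptotic stability by mixing two static feedbacks (Theorem \ref{th:signals}). The condition does not depend on the plant. In particular, under our assumptions, the periodic feedback in Coron's theorem can be taken affine in one sinusoid, with coefficients that do not depend on its frequency.

\textbf{Systems with inertia}: The same signals give uniform global asymptotic stability, again with two continuous static feedbacks, when each input passes through an integrator (Theorem \ref{th:dyn}).

\subsection{Organization}
Section \ref{sec:main} constructs the feedbacks and proves the main theorem. Section \ref{sec:signals} treats general signals and systems with inertia. Section \ref{sec:ex} contains two examples, and Section \ref{sec:concl} lists open questions. The lemmas are proved in the appendices.

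\section{FTS under Blind Switching}\label{sec:main}

\subsection{Preliminaries}
We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\R_+=[0,\infty)$ and $\R^n_*=\R^n\setminus\{0\}$. Smooth means $C^\infty$. The derivative of a function $V$ along a vector field $Z$ is $ZV$, and $\ad_XZ=[X,Z]$. For a square matrix $A$ and $s>0$, we put $s^A=e^{A\ln s}$.

Consider the system
\begin{equation}\label{eq:plant}
\dot x=G(x)u=\sum_{i=1}^m u_i\,g_i(x),\qquad x\in\R^n,\quad n\ge2,
\end{equation}
with smooth vector fields $g_i$.

\begin{Assumption}\label{as:larc}
The $g_i$ and their iterated Lie brackets span $\R^n$ at every point.
\end{Assumption}

\begin{Assumption}\label{as:nz}
There is a smooth $u_0:\R^n\to\R^m$ such that $G(x)u_0(x)\ne0$ for all $x$.
\end{Assumption}

Assumption \ref{as:nz} holds if one of the $g_i$ has no zero. It also holds if $G$ has constant positive rank, because vector bundles over $\R^n$ are trivial. We use the following special case of the main theorem of \cite{coron94}.

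\begin{Theorem}[\cite{coron94}]\label{th:coron}
Let Assumptions \ref{as:larc} and \ref{as:nz} hold. Among the smooth $u^*:\R^n\to\R^m$ for which $X=Gu^*$ has no zero, a generic one (in the Whitney topology) satisfies
\begin{equation}\label{eq:ad}
\operatorname{span}\{\ad_X^kg_i(x): k\ge0,\ 1\le i\le m\}=\R^n
\end{equation}
for all $x\in\R^n$. In particular, such a $u^*$ exists.
\end{Theorem}

A feedback $k:\R^n\to\R^m$ is \emph{admissible} if it is continuous, locally Lipschitz on $\R^n_*$, and $k(0)=0$. We call \eqref{eq:plant} \emph{underactuated} if $\rank G(0)=m<n$. In that case no admissible feedback makes the origin asymptotically stable \cite{brockett,zabczyk}.

A \emph{signal} is a measurable function $\alpha:\R_+\to[0,1]$. Two feedbacks and a signal give the closed loop
\begin{equation}\label{eq:cl}
\dot x=G(x)\big(\alpha(t)k_1(x)+(1-\alpha(t))k_2(x)\big),
\end{equation}
with solutions in the sense of Carath\'eodory. Switching signals are those that take only the values $1$ (mode 1) and $0$ (mode 2). For a given signal, the origin is \emph{globally FTS} if it is Lyapunov stable and every solution reaches it in finite time and stays there.

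\begin{Definition}
For $\tau>0$, a \textbf{$\tau$-switch} is an interval $[t,t+2\tau)$ such that $\alpha=1$ on its first half and $\alpha=0$ on its second half.
\end{Definition}

Distinct $\tau$-switches are disjoint. A signal that switches infinitely often with dwell time $\tau$ contains infinitely many of them. No upper bound on the time between switches is needed for this.

\subsection{Main result}
We construct the feedbacks in three steps. Fix $X=Gu^*$ as in Theorem \ref{th:coron}.

\textbf{Coordinates}: Choose global coordinates $x=(s,y)\in\R\times\R^{n-1}$, centered at the origin, in which $X=\partial/\partial s$ near the origin. They are obtained from a flow-box chart by cutting off its nonlinear part outside a small ball. Choose a smooth row vector $\ell(x)$ with $\ell X=1$ everywhere and $\ell=(1,0,\dots,0)$ near the origin, and put
\[
h_i=g_i-(\ell g_i)X .
\]
Then $\ell h_i=0$. Near the origin $h_i=(0,b_i)$, and we write $B(s,y)=[b_1\ \cdots\ b_m]$.

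Let $E_k$ be the sum of the ranges of $\partial_s^jB(0,0)$ for $j\le k$, with $E_{-1}=\{0\}$. By \eqref{eq:ad}, $E_K=\R^{n-1}$ for some $K\ge0$. Choose a complement of $E_{k-1}$ in $E_k$ for each $k$, and let $\pi_0,\dots,\pi_K$ be the projections of the resulting direct sum. Define
\[
D=\sum_{k=0}^Kk\,\pi_k,\qquad B_0=\sum_{k=0}^K\frac{1}{k!}\,\pi_k\,\partial_s^kB(0,0).
\]
Since $\pi_k\partial_s^jB(0,0)=0$ for $j<k$, Taylor's formula gives, near the origin and for $s>0$,
\begin{equation}\label{eq:Bt}
\tilde B:=s^{-D}B(s,y)=B_0+O\big(s+s^{-K}\|y\|\big).
\end{equation}

Put $A=D+(K+1)I$. Each $\pi_k$ is a polynomial in $A$, and $\pi_kB_0$ has the same range as $\pi_k$. Hence $(A,B_0)$ is controllable, and $Q=\int_0^\infty e^{-tA}B_0B_0^Te^{-tA^T}dt$ is positive definite. After the change of variables $y\mapsto Q^{-1/2}y$, which preserves \eqref{eq:Bt}, we have $Q=I$, that is,
\begin{equation}\label{eq:gram}
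A+A^T=B_0B_0^T.
\end{equation}

\textbf{The Lyapunov function}: Let $\varepsilon>0$ be a small number, to be fixed in Lemma \ref{lem:local}. Put
\[
q=K+1+\varepsilon,\qquad \Lambda=A+\varepsilon I=D+qI .
\]
Since $\Lambda+\Lambda^T\ge2\varepsilon I$, the equation $\|r^{-\Lambda}y\|=1$ has a unique root $r=r(y)>0$ for $y\neq0$. Set $r(0)=0$. Implicit functions of this kind go back to Korobov \cite{korobov}; see also \cite{pep}. The function $r$ is continuous and radially unbounded, and $r(a^\Lambda y)=a\,r(y)$ for $a>0$. For $y\ne0$ it is smooth, with
\begin{equation}\label{eq:gradr}
\nabla r=\nu\,r^{-\Lambda^T}r^{-\Lambda}y,\qquad \nu=\frac{r}{\xi^T\Lambda\xi}>0,
\end{equation}
where $\xi=r^{-\Lambda}y$.

Fix a smooth even function $\omega$ with $\omega=1$ on $[-1,1]$, $\omega'>0$ on $(1,\infty)$ and $\omega(a)=a/2$ for $a\ge3$. Define
\[
V_0(s,y)=r\,\omega(s/r)\quad(y\ne0),\qquad V_0(s,0)=|s|/2 .
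\]
This function is continuous on $\R^n$, smooth on $\R^n_*$, and satisfies
\begin{equation}\label{eq:V0}
V_0\ge\max\{r,|s|/3\}.
\end{equation}
On the set $|s|\le r$, which we call the plateau, $V_0=r$. Off the plateau, $\partial_sV_0$ is nonzero and has the sign of $s$. So $V_0$ has no critical point in $\R^n_*$, and near the origin the plateau separates the two signs of $XV_0$. The first lemma extends this separation to the whole space, where $X$ may have arbitrary dynamics.

\begin{Lemma}\label{lem:V}
There is a continuous function $V\ge V_0/4$, equal to $V_0$ near the origin, that is smooth without critical points on $\R^n_*$ and has the following property:
\begin{itemize}
\item[(P)] every point of $\R^n_*$ has a neighborhood on which $XV\ge0$, or one on which $XV\le0$.
\end{itemize}
\end{Lemma}
\noindent See Appendix \ref{app:V} for the proof.

\textbf{The feedbacks}: We use smooth functions $a_1,a_2\ge0$ and $\gamma>0$ on $\R^n_*$ such that
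\begin{equation}\label{eq:sign}
a_1\,XV\le0\le a_2\,XV,\qquad a_1+a_2>0 .
\end{equation}
With $e_i$ the standard basis of $\R^m$, define on $\R^n_*$
\begin{equation}\label{eq:k}
\begin{gathered}
d=\gamma\sum_{i=1}^m(h_iV)\big(e_i-(\ell g_i)u^*\big),\\
k_1=a_1(u^*-d),\qquad k_2=a_2(-u^*-d),
\end{gathered}
\end{equation}
and set $k_1(0)=k_2(0)=0$. Note that $Gd=\gamma\sum_i(h_iV)h_i$ is a damping term of Jurdjevic--Quinn type.

Near the origin we make specific choices. Fix $\beta\in(0,1)$ and a smooth function $\phi$ that equals $1$ on $(-\infty,0]$, is positive on $(0,1)$ and vanishes on $[1,\infty)$. We require, near the origin,
\begin{gather}
a_1=V^\beta\phi(s/r),\qquad a_2=V^\beta\phi(-s/r),\label{eq:aloc}\\
\gamma=s^{2q-1}/\nu\quad\text{where } 0<s\le r\le2s,\label{eq:gloc}
\end{gather}
and that $d$ is bounded there. In \eqref{eq:aloc}, $s/r=\pm\infty$ when $y=0$.

These requirements can be met. The conditions \eqref{eq:sign} are convex in $(a_1,a_2)$. They hold for \eqref{eq:aloc}, and by (P) they hold near any point for one of the constant pairs $(1,0)$ and $(0,1)$. A partition of unity gives $a_1$ and $a_2$. As for $\gamma$, put
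\begin{equation}\label{eq:zM}
z=s^{-\Lambda}y,\qquad M=(r/s)^{-\Lambda^T}(r/s)^{-\Lambda}
\end{equation}
for $s>0$ and $y\ne0$. By \eqref{eq:gradr},
\begin{equation}\label{eq:damp}
(s^{2q-1}/\nu)\,B^T\nabla r=s^{q-1}\tilde B^TMz .
\end{equation}
On the wider sector $s/2<r<3s$, both $z$ and $M$ are bounded, $y=O(s^{K+1})$, and $\nabla_yV_0$ is a bounded multiple of $\nabla r$. By \eqref{eq:Bt} and \eqref{eq:damp}, the choice $\gamma=s^{2q-1}/\nu$ keeps $d$ bounded on that sector near the origin. We join it by a cutoff to $\gamma=(1+\sum_i(h_iV)^2)^{-1/2}$. Then $k_j=O(V^\beta)$ at the origin, so both feedbacks are admissible.

The next quantity measures how far a signal is from being constant on $[t,t+T]$:
\[
\osc(\alpha;t,T)=\min_{c\in[0,1]}\ \max_{0\le\theta\le T}\Big|\int_t^{t+\theta}(\alpha(t')-c)\,dt'\Big| .
\]

\begin{Lemma}\label{lem:dec}
Let $k_1,k_2$ be admissible feedbacks of the form \eqref{eq:sign}--\eqref{eq:k}. Then the following hold for \eqref{eq:cl}.
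\begin{itemize}
\item[(a)] For every signal, solutions exist and are unique for all future times, and $V$ is non-increasing along them.
\item[(b)] If $V(x(\cdot))$ is a positive constant on an interval, then on that interval $x$ is constant and $\alpha$ is almost everywhere constant.
\item[(c)] For all $0<a<R$ and $T,\mu>0$ there is $\delta>0$ such that $V(x(t))\in[a,R]$ and $\osc(\alpha;t,T)\ge\mu$ imply $V(x(t+T))\le V(x(t))-\delta$.
\end{itemize}
\end{Lemma}

\begin{Lemma}\label{lem:local}
Suppose also that \eqref{eq:aloc} and \eqref{eq:gloc} hold near the origin, and that $\varepsilon$ is small enough, depending only on $(A,B_0)$. Then there are $c,\rho_0>0$ such that, for every $\tau>0$, a $\tau$-switch that starts at a state $x$ with $V(x)\le\rho_0$ and $c\,V(x)^{1-\beta}\le\tau$ ends at the origin.
\end{Lemma}

\noindent The proofs are in Appendices \ref{app:dec} and \ref{app:local}. The main result follows from these lemmas.

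\begin{Theorem}\label{th:main}
Let Assumptions \ref{as:larc} and \ref{as:nz} hold, and let $\bar u>0$. There are admissible feedbacks $k_1,k_2$ with $\|k_j\|\le\bar u$, and a continuous, positive definite, radially unbounded function $V$, all smooth on $\R^n_*$, such that \eqref{eq:cl} has the following properties.
\begin{itemize}
\item[(i)] For every signal, solutions exist and are unique for all future times, and $V$ is non-increasing along them.
\item[(ii)] For every $\tau>0$ there is a neighborhood of the origin from which a single $\tau$-switch brings the state to the origin.
\item[(iii)] For all $\tau,R>0$ there is an integer $N(\tau,R)$ such that every solution with $V(x(0))\le R$ is at the origin after $N(\tau,R)$ $\tau$-switches, whatever the signal does between them.
\end{itemize}
In particular, the origin is globally FTS for every signal that contains infinitely many $\tau$-switches for some $\tau>0$.
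\end{Theorem}

\begin{proof}
Take $\varepsilon$ from Lemma \ref{lem:local}, $V$ from Lemma \ref{lem:V}, and the feedbacks constructed above. They tend to zero at the origin. We can therefore enforce $\|k_j\|\le\bar u$ by multiplying $a_1$ and $a_2$ by a smooth positive function equal to $1$ near the origin. This preserves \eqref{eq:sign} and \eqref{eq:aloc}.

Statement (i) is Lemma \ref{lem:dec}(a). By Lemma \ref{lem:local}, statement (ii) holds on $\{V\le a\}$, where
\[
a=\min\{\rho_0,(\tau/c)^{1/(1-\beta)}\}.
\]

For (iii) we may assume $R>a$. On a $\tau$-switch, and for a constant $c'$, the integrals of $\alpha-c'$ over the first half and over the whole interval are $I_1=(1-c')\tau$ and $I_2=(1-2c')\tau$. Since $2I_1-I_2=\tau$, we have $\osc(\alpha;t,2\tau)\ge\tau/3$. Let $\delta$ be given by Lemma \ref{lem:dec}(c) for $T=2\tau$ and $\mu=\tau/3$. Each $\tau$-switch that starts with $V\ge a$ lowers $V$ by at least $\delta$, so there are at most $R/\delta$ of them. Any other $\tau$-switch ends at the origin. Thus $N(\tau,R)=\lfloor R/\delta\rfloor+1$ will do. The last assertion follows from (i) and (iii).
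\end{proof}

\begin{Remark}
The theorem covers every periodic, piecewise constant switching signal that uses both modes, whatever its period and duty ratio. If all switching intervals have lengths in $[\tau,T]$, the settling time is at most $(2N(\tau,R)+1)T$.
\end{Remark}

As in \cite{gp}, one can allow further unstable modes and jumps, provided that their total effect on $V$ is bounded.

\begin{Cor}\label{cor:hyb}
In the setting of Theorem \ref{th:main}, suppose that between $\tau$-switches the state is driven by other flows and jumps, which cannot move it away from the origin once it is there. Suppose that the positive variation of $V(x(\cdot))$ is at most $\bar\alpha(\|x(0)\|)$, with $\bar\alpha$ of class $\mathcal K$. If there are infinitely many $\tau$-switches, then the origin is globally FTS.
\end{Cor}

\begin{proof}
Put $R=V(x(0))+\bar\alpha(\|x(0)\|)$. Then $V\le R$ at all times, which gives stability. The total decrease of $V$ is also at most $R$, so the count in the proof of (iii) is unchanged.
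\end{proof}

\subsection{Discussion on the main result}

\textbf{How the two modes cooperate}: Damping alone stalls where all the $g_iV$ vanish. Property (P) lets at least one mode slide the state along $X$ from such a point without increasing $V$. Mode 1 slides it forward and mode 2 slides it backward. By \eqref{eq:ad}, a slide of any length exposes a direction in which the damping acts. Each mode can stall, but the two never stall at the same nonzero state. Close to the origin, mode 1 gathers all states in a cone around the positive $s$-axis, and mode 2 carries that cone to the origin.

\textbf{Comparison with earlier results}: Moving along a field that satisfies \eqref{eq:ad} and adding damping is the idea of \cite{coron92,coron94,pomet}. There, the time dependence is designed so that the undamped motion returns to its starting point. Lemma \ref{lem:V} makes a return unnecessary, and this is why the timing can be arbitrary. The other new ingredient is Lemma \ref{lem:local}, which gives exact convergence while $V$ stays monotone. Unlike \cite{coron95}, the result is global, but it does not allow a drift.

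\textbf{Remarks on the assumptions}: For an underactuated plant, two feedbacks are the fewest possible. Assumption \ref{as:nz}, which \cite{coron92} does not need, cannot be omitted here (Section \ref{sec:ex2}). It is not needed for a local result. If the rank condition holds at the origin, then both assumptions hold on a small ball, and that ball is diffeomorphic to $\R^n$.

\section{Stabilization with General Signals}\label{sec:signals}

\subsection{The stabilizing signals}
In this section, uniform stability refers to uniformity in the initial time.

\begin{Definition}
A signal is \textbf{persistently varying} if there are $T,\mu>0$ such that $\osc(\alpha;t,T)\ge\mu$ for all $t\ge0$.
\end{Definition}

A periodic signal that is not almost everywhere constant is persistently varying. Indeed, if $T$ is its period, then $\osc(\alpha;\cdot,T)$ is continuous, periodic and positive.

\begin{Theorem}\label{th:signals}
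Let Assumptions \ref{as:larc} and \ref{as:nz} hold.
\begin{itemize}
\item[(i)] There are feedbacks $k_1,k_2$, smooth on all of $\R^n$ and zero at the origin, such that the origin of \eqref{eq:cl} is uniformly globally asymptotically stable for every persistently varying signal. The pair of Theorem \ref{th:main} has the same stabilizing property.
\item[(ii)] If \eqref{eq:plant} is underactuated and $\alpha$ is not persistently varying, then no pair of admissible feedbacks makes the origin of \eqref{eq:cl} uniformly asymptotically stable, even locally.
\end{itemize}
\end{Theorem}

\begin{proof}
(i) For any pair covered by Lemma \ref{lem:dec}, part (a) gives uniform stability and boundedness. By part (c), every solution passes from $\{V\le R\}$ to $\{V<a\}$ within time $(R/\delta+1)T$. This is uniform global attractivity.

To obtain a smooth pair, take smooth functions $\psi_j\ge0$ with compact supports in $\R^n_*$ whose positivity sets cover $\R^n_*$. Multiply $a_1$ and $a_2$ by $\sum_jc_j\psi_j$. If the $c_j>0$ decrease fast enough, the resulting series for the feedbacks converge uniformly with all derivatives. The new feedbacks are smooth on $\R^n$, vanish to all orders at the origin, and are still of the form \eqref{eq:sign}--\eqref{eq:k}.

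(ii) We use a limiting equation, as in \cite{artstein}. There are $t_j\ge0$ and $c_j\in[0,1]$ such that $|\int_{t_j}^{t_j+\theta}(\alpha-c_j)|<1/j$ for $0\le\theta\le j$. Along a subsequence, $c_j\to c$ and $\alpha(t_j+\cdot)\to c$ in the weak-$*$ topology.

Suppose that an admissible pair gives uniform asymptotic stability. Then there is $\Theta$ of class $\mathcal{KL}$ such that $\|x(t_j+t)\|\le\Theta(\|x_0\|,t)$ whenever $x(t_j)=x_0$ is small. By the Arzel\`a--Ascoli theorem, the same bound holds for some solution from $x_0$ of
\[
\dot x=G(x)\big(c\,k_1(x)+(1-c)\,k_2(x)\big).
\]
Solutions of this equation are unique until they reach the origin, so all of them obey the bound until then. A solution that left the origin would violate the bound when restarted just after leaving. Hence the admissible feedback $ck_1+(1-c)k_2$ is asymptotically stabilizing, which contradicts \cite{brockett,zabczyk}.
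\end{proof}

\begin{Remark}
By (i), the smooth feedback
\[
u=\tfrac12(k_1+k_2)(x)+\tfrac12(k_1-k_2)(x)\sin\Omega t
\]
is globally asymptotically stabilizing for every $\Omega\ne0$. By (ii), cumulative activation time cannot replace the count of $\tau$-switches. Consider the signal that alternates with intervals of length $1/(2j)$ on $[j-1,j)$. It gives each mode half of the time, but it is not persistently varying.
\end{Remark}

\subsection{Systems with inertia}
When the inputs are accelerations, \eqref{eq:plant} is replaced by
\begin{equation}\label{eq:dyn}
\dot x=G(x)v,\qquad \dot v=u .
\end{equation}
The usual backstepping error $v-k_j(x)$ jumps at each switch. We use instead the distance from $v$ to the segment joining $k_1(x)$ and $k_2(x)$.

\begin{Theorem}\label{th:dyn}
Let Assumptions \ref{as:larc} and \ref{as:nz} hold. There are continuous feedbacks $K_1(x,v)$ and $K_2(x,v)$, zero at the origin, such that $u=\alpha K_1+(1-\alpha)K_2$ makes the origin of \eqref{eq:dyn} uniformly globally asymptotically stable for every persistently varying $\alpha$.
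\end{Theorem}

\begin{proof}
Take the smooth pair from the proof of Theorem \ref{th:signals}, and write $k(x,\lambda)=\lambda k_1(x)+(1-\lambda)k_2(x)$. For $x\ne0$ we have $k_1(x)\ne k_2(x)$, because $\ell G(k_1-k_2)=a_1+a_2>0$. Let $\hat V=\vartheta\circ V$, where $\vartheta$ is a $C^1$ function of class $\mathcal K_\infty$ with $\vartheta'>0$ on $(0,\infty)$. If $\vartheta'$ tends to zero fast enough at $0$, then $\hat V$ is $C^1$ on $\R^n$. Put
\[
U(x,v)=\hat V(x)+\tfrac12\min_{\lambda\in[0,1]}\|v-k(x,\lambda)\|^2 .
\]
This function is positive definite and radially unbounded.

Let $\lambda$ be a minimizer, $e=v-k(x,\lambda)$ and $J=\partial_xk(x,\lambda)$. The minimizer is unique for $x\ne0$, while $e=v$ and $J=0$ for $x=0$. Hence $e$ and $J$ are continuous functions of $(x,v)$. By Danskin's theorem $U$ is $C^1$, with gradient $(\nabla\hat V-J^Te,\,e)$. Define
\[
K_j=JGv-G^T\nabla\hat V+k_j(x)-v .
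\]
Since $k(x,\lambda)$ is the point of the segment nearest to $v$, we have $e^T(k(x,\alpha)-k(x,\lambda))\le0$. Therefore, along every solution,
\begin{align*}
\dot U&=\nabla\hat V^TG\,k(x,\lambda)+e^T\big(k(x,\alpha)-v\big)\\
&\le\nabla\hat V^TG\,k(x,\lambda)-\|e\|^2\le-\|e\|^2 .
\end{align*}

Suppose that $U$ is a positive constant on an interval. Then $e=0$, so $x$ solves \eqref{eq:cl} for the signal $\lambda(\cdot)$, with $V$ a positive constant. By Lemma \ref{lem:dec}(b), $x$ and $\lambda$ are constant, and hence so is $v$. The equation $\dot v=0$ shows that $k(x,\alpha(t))$, and therefore $\alpha$, is almost everywhere constant. This is the analogue of Lemma \ref{lem:dec}(b) for $U$. The compactness argument for Lemma \ref{lem:dec}(c) uses only this property, monotonicity, and a continuous closed loop that is affine in $\alpha$. It thus applies to $U$, and we conclude as in Theorem \ref{th:signals}(i).
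\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Example 1: The nonholonomic integrator}
Consider
\[
\dot s=u_1,\qquad \dot y_1=u_2,\qquad \dot y_2=s\,u_2 .
\]
The field $X=\partial/\partial s$ satisfies \eqref{eq:ad}. Here $K=1$ and $A=\operatorname{diag}(2,3)$, and the only nonzero column of $B_0$ is $(1,1)^T$. Thus
\[
Q=\begin{bmatrix}1/4&1/5\\1/5&1/6\end{bmatrix},\qquad
Q^{-1}=\begin{bmatrix}100&-120\\-120&150\end{bmatrix}.
\]
In the original coordinates, $r(y)$ is the positive root of
\[
r^{6+2\varepsilon}=100\,y_1^2r^2-240\,y_1y_2\,r+150\,y_2^2 .
\]
Since $X=\partial/\partial s$ everywhere, we can take $V=V_0$ and impose \eqref{eq:aloc} and \eqref{eq:gloc} globally. Moreover $\tilde B=B_0$ exactly, so the proof of Lemma \ref{lem:local} holds with $\rho_0=\infty$.

If unbounded feedbacks are allowed, replace $V^\beta$ in \eqref{eq:aloc} by $L(V^\beta+V^2)$. This changes only the speed along the orbits. The two transit times in Appendix \ref{app:local} are then at most a constant times $L^{-1}\int_0^\infty(s^\beta+s^2)^{-1}ds$. For any given $\tau$ and large $L$, a single $\tau$-switch therefore sends all of $\R^3$ to the origin.

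\subsection{Example 2: A plant for which Assumption \ref{as:nz} fails}\label{sec:ex2}
Fix $p\ge2$. Let the state be $x=(S,y)$, where $S$ is a symmetric matrix of order $p+1$ and $y\in\R^{p+1}$. Let $S_i$ be the $i$th column of $S$, and let $\partial_l$ run over all coordinate directions of the state space. Take as input fields
\[
Z_i=(0,S_i),\qquad y_j\,\partial_l,\qquad (1-\operatorname{tr}S^2)\,\partial_l .
\]
They span the state space unless $y=0$ and $\operatorname{tr}S^2=1$. At those points $[Z_i,y_j\partial_l]=S_{ji}\partial_l$ and some $S_{ji}$ is nonzero. So Assumption \ref{as:larc} holds.

For a unit vector $v\in\R^{p+1}$, consider the state $(vv^T,0)$. There $Z_i=v_i\,(0,v)$, and the other fields vanish. Any continuous feedback therefore produces a velocity $c(v)\,(0,v)$, with $c$ continuous and odd. By the Borsuk--Ulam theorem, any $p$ such functions have a common zero on the unit sphere. Hence any $p$ continuous feedbacks share an equilibrium other than the origin, and no switching among them is globally stabilizing.

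\section{Conclusions and Future Work}\label{sec:concl}
Under Assumptions \ref{as:larc} and \ref{as:nz}, two continuous static feedbacks make a driftless system stable under all switching, and globally FTS under every signal that keeps switching with a positive dwell time. For underactuated plants, the signals that can give uniform asymptotic stability are exactly the persistently varying ones.

The result is an existence theorem. The field $X$ comes from a genericity argument and the number $N(\tau,R)$ from compactness, so explicit estimates remain to be found. For systems with inertia we have proved only asymptotic convergence. It is open whether FTS can be achieved there, and which systems with a general drift can be stabilized by blind switching.

\appendices

\section{Proof of Lemma \ref{lem:V}}\label{app:V}
\begin{proof}
Fix $\rho>0$ such that $X=\partial/\partial s$ on $\{V_0\le2\rho\}$, and let $\mathcal O=\{V_0>\rho\}$. We first perturb $V_0$ so that its derivative along $X$ has few zeros on each orbit in $\mathcal O$. We then flatten the function near those zeros by a change that is small in $C^1$.

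\emph{Step 1: a generic perturbation.} Choose a smooth $\psi\ge0$, positive exactly on $\mathcal O$, such that on $\mathcal O$
\[
(\psi+\|\nabla\psi\|)(1+\|x\|)^{n+1}\le\min\{V_0,\|\nabla V_0\|\}.
\]
A sum of bump functions with small coefficients will do. Let $\mathcal P$ be the space of polynomials of degree at most $n+1$. For $P\in\mathcal P$ put $W=V_0+\psi P$. If $P$ is small, then $W\ge V_0/2$ and $\nabla W\ne0$ on $\R^n_*$.

At a point $x\in\mathcal O$, the $(n+1)$-jet of $\psi P$ can be prescribed arbitrarily, and $X(x)\ne0$. Hence
\[
(x,P)\mapsto\big(XW,X^2W,\dots,X^{n+1}W\big)(x)
\]
is a submersion from $\mathcal O\times\mathcal P$ to $\R^{n+1}$. Its zero set is a manifold of dimension $\dim\mathcal P-1$, whose projection to $\mathcal P$ has measure zero. Fix a small $P$ outside this projection, and put $F=XW$.

Along an orbit of $X$, each zero of $F$ in $\mathcal O$ has finite order and is therefore isolated. On $\{0<V_0\le\rho\}$, the function $F$ agrees to all orders with $\partial_sV_0$, whose gradient vanishes at its zeros. Consequently:
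\begin{itemize}
\item[($*$)] a compact orbit arc in $\R^n_*$ contains at most countably many points where $F=0$ and $\nabla F\ne0$.
\end{itemize}

\emph{Step 2: flow boxes.} Consider the closed set $\mathcal S=\{V_0\ge\rho/2,\ F=0\}$. Each $x\in\mathcal S$ is interior to a compact embedded orbit arc in $\{V_0>\rho/4\}$ that ends at a point where $F\neq0$. For $x\in\mathcal O$, an arbitrarily short arc will do. Otherwise $x=(s,y)$ lies on the plateau, with $\rho/2\le r(y)\le\rho$, and we continue the arc slightly beyond $(r(y),y)$. If $r(y)<\rho$, then $F>0$ there. If $r(y)=\rho$, the continuation lies in $\mathcal O$, where the zeros of $F$ are countable.

Thicken each arc to a flow box $\mathcal B=[0,L]\times\Delta$ in $\{V_0>\rho/4\}$. Here $\Delta$ is a closed ball, and $X=\partial/\partial t$ in the coordinates $(t,v)$ of the box. We arrange that $F\ne0$ on an end zone $\mathcal E=[L',L]\times\Delta$, and that the boxes have uniformly bounded diameters. Covering each compact set $\mathcal S\cap\{j\le\|x\|\le j+1\}$ by finitely many boxes, we get a locally finite family $\mathcal B_k$, $k\ge1$, such that the open sets $\operatorname{int}\mathcal B_k\setminus\mathcal E_k$ cover $\mathcal S$. Choose smooth $\psi_k\ge0$, compactly supported in these open sets, with $\sum_k\psi_k\le1$ everywhere and $\sum_k\psi_k=1$ near $\mathcal S$.

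\emph{Step 3: flattening.} Let $\chi$ be smooth, even and non-increasing on $\R_+$, with $\chi=1$ on $[-\frac12,\frac12]$ and $\chi=0$ outside $(-1,1)$. Let $\zeta_k(t)$ be smooth, equal to $1$ for $t\le L_k'$ and to $0$ near $L_k$. For $\eta_k>0$, define on $\mathcal B_k$
\[
w_k(t,v)=-\zeta_k(t)\int_0^t\big(\psi_k\,F\,\chi(F/\eta_k)\big)(t',v)\,dt' .
\]
This function is smooth and compactly supported in $\operatorname{int}\mathcal B_k$. Extend it by zero. We have
\[
Xw_k=-\psi_kF\chi(F/\eta_k)+R_k,
\]
where $R_k$ is supported in $\mathcal E_k$. The functions $w_k$, $\partial_tw_k$ and $R_k$ are $O(\eta_k)$. The derivative of $a\mapsto a\chi(a/\eta_k)$ is bounded independently of $\eta_k$ and vanishes for $|a|\ge\eta_k$. Therefore
\[
\|\partial_vw_k\|\le C_k\eta_k+C_k\int_0^{L_k}\chi\Big(\frac{F}{2\eta_k}\Big)\|\partial_vF\|\,dt',
\]
with $C_k$ independent of $\eta_k$. The last integral is continuous in $v$, and by ($*$) it decreases to $0$ as $\eta_k\downarrow0$. By Dini's theorem the convergence is uniform. Thus $w_k\to0$ in $C^1$.

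Only finitely many end zones meet $\mathcal B_k$, so we can choose $\eta_k$ such that
\begin{gather*}
|w_k|\le2^{-k-1}W,\qquad \|\nabla w_k\|\le2^{-k-1}\|\nabla W\|,\\
|R_k|\le2^{-k-1}|F|,\qquad |F|>\eta_k\ \text{ on }\ \mathcal B_k\cap\textstyle\bigcup_j\mathcal E_j .
\end{gather*}
Put $V=W+\sum_kw_k$. Then $V\ge V_0/4$, $\nabla V\ne0$ on $\R^n_*$, and $V=V_0$ on $\{V_0\le\rho/4\}$. Moreover
\[
XV=F\Big(1-\sum_k\psi_k\,\chi(F/\eta_k)\Big)+\sum_kR_k .
\]
On the end zones the bracket equals $1$ and $|\sum_kR_k|\le|F|/2$. Elsewhere the $R_k$ vanish and the bracket lies in $[0,1]$. So at each point $XV$ is a non-negative multiple of $F$.

This gives (P) wherever $F\ne0$. It also gives (P) on $\{0<V_0<\rho/2\}$, where $F=\partial_sV_0$ has locally one sign. The remaining points form $\mathcal S$, and $XV$ vanishes identically near each of them.
\end{proof}

\section{Proof of Lemma \ref{lem:dec}}\label{app:dec}
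\begin{proof}
(a) Along a solution in $\R^n_*$, put $c_\pm=\alpha a_1\pm(1-\alpha)a_2$, so that $c_+\ge|c_-|$. Then
\begin{equation}\label{eq:Vdot}
\begin{split}
\dot x&=c_-X-c_+\gamma\textstyle\sum_i(h_iV)h_i,\\
\dot V&=c_-XV-c_+\gamma\textstyle\sum_i(h_iV)^2 .
\end{split}
\end{equation}
Both terms of $\dot V$ are non-positive, the first by \eqref{eq:sign}. Solutions are therefore bounded and cannot leave the origin. They are unique on $\R^n_*$, where the feedbacks are smooth.

(b) If $V$ is a positive constant, both terms vanish almost everywhere. Hence $\dot x=c_-X$, and $XV=h_iV=0$ at almost every time at which $c_-\ne0$. The solution moves on one orbit of $X$, with the Lipschitz orbit parameter $\int c_-\,dt$.

Suppose that it covers a nontrivial arc $\Gamma$. A Lipschitz function maps null sets, and the set where its derivative vanishes, to null sets. So $XV=h_iV=0$ on a dense subset of $\Gamma$, and hence on all of $\Gamma$. It follows that $g_iV=0$ on $\Gamma$. By (P), each point of $\Gamma$ is a local extremum of $XV$, so $\nabla(XV)=0$ on $\Gamma$. If a smooth field $Z$ satisfies $ZV=0$ on $\Gamma$, then
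\[
[X,Z]V=X(ZV)-Z(XV)=0\quad\text{on }\Gamma .
\]
By induction, $(\ad_X^kg_i)V=0$ on $\Gamma$ for all $k$ and $i$. Then \eqref{eq:ad} gives $\nabla V=0$ on $\Gamma$, which contradicts Lemma \ref{lem:V}.

So $x$ is constant and $c_-=0$ almost everywhere. This means that $\alpha$ equals the constant $a_2(x)/(a_1(x)+a_2(x))$ almost everywhere.

(c) Suppose not. After time shifts, there are signals $\alpha_j$ and solutions $x_j$ on $[0,T]$ with $\osc(\alpha_j;0,T)\ge\mu$ and $V(x_j(0))\in[a,R]$, along which the decrease of $V$ tends to zero. Along a subsequence, $x_j\to x$ uniformly and $\alpha_j\to\alpha$ in the weak-$*$ topology. The closed loop is continuous in the state and affine in the signal, so $x$ is a solution for $\alpha$. Along it $V$ is a positive constant, and by (b) $\alpha$ is almost everywhere constant. But the primitives of the $\alpha_j$ converge uniformly, so $\osc(\alpha;0,T)\ge\mu$. This is a contradiction.
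\end{proof}

\section{Proof of Lemma \ref{lem:local}}\label{app:local}
\begin{proof}
\emph{Step 1: constants.} By \eqref{eq:gram} and controllability, for $t>0$ and $z\ne0$,
\[
\|z\|^2-\|e^{-tA^T}z\|^2=\int_0^t\|B_0^Te^{-t'A^T}z\|^2dt'>0 .
\]
Hence $\|e^{-tA^T}\|\le1$ and $\kappa:=\|2^{-A}\|=\|2^{-A^T}\|<1$. Fix $\eta\in(0,1]$ with $\kappa^2(1+\eta)<1$. Put $b=\|B_0\|^2$ and $C=2^{b+3}$. We require
\begin{equation}\label{eq:eps}
C\varepsilon<\eta,\qquad \kappa\sqrt{1+\varepsilon}+b\sqrt{C\varepsilon}+3\varepsilon<1 .
\end{equation}

For $s>0$, let $z=s^{-\Lambda}y$ and $e=\|z\|^2-1$. Note that $r(z)=r(y)/s$. We call the set $0\le e\le\eta$ the shell. On the shell $\|z\|\ge1$ and $\|2^{-\Lambda}z\|\le\kappa\|z\|<1$, so $s\le r(y)<2s$. Also $y=O(s^{K+1})$ there, so $\tilde B\to B_0$ as $s\to0$, by \eqref{eq:Bt}.

Choose $\rho_0$ so small that all the local formulas, including $V=V_0$, hold near the invariant set $\{V\le\rho_0\}$, and that $\|B_0B_0^T-\tilde B\tilde B^T\|\le\varepsilon/2$ on the part of the shell in this set. We work in this set from now on. Choose $\lambda>1$ such that $r(z)\le\lambda$ implies $e\le\varepsilon$, and define the cone
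\[
\mathcal T=\{(s,y): s>0,\ r(y)\le\lambda s\}.
\]
Let $\bar V$ be the value of $V$ at the start of the $\tau$-switch. By \eqref{eq:V0}, $|s|\le3\bar V$ from then on.

\emph{Step 2: mode 1 brings the state to $\mathcal T\cup\{0\}$.} In mode 1, $\dot s=a_1\ge0$. The points with $s\ge r$ are equilibria. Where $0<s<r$, the function $r=V$ is non-increasing. So $r/s$ is non-increasing on $\{s>0\}$, and $\mathcal T\cup\{0\}$ is forward invariant.

Outside this set we have $s/r<1/\lambda$. Hence $\dot s\ge c_0V^\beta>0$, where $c_0>0$ is the minimum of $\phi$ on $(-\infty,1/\lambda]$. By \eqref{eq:V0}, the time spent outside is at most
\[
\int_{-3\bar V}^{3\bar V}\frac{ds}{c_0(|s|/3)^\beta}=\frac{6\bar V^{1-\beta}}{c_0(1-\beta)} .
\]

\emph{Step 3: in mode 2, a solution from $\mathcal T$ satisfies $e<\eta$ as long as $s>0$.} For $s>0$, mode 2 gives
\[
\dot s=-V^\beta,\qquad \frac{dy}{ds}=\gamma BB^T\nabla_yV .
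\]
Use $\theta=-\ln s$ as the time variable, and denote $d/d\theta$ by a prime. On the shell, $\nabla_yV=\nabla r$ and \eqref{eq:gloc} applies. By \eqref{eq:damp} and \eqref{eq:gram},
\begin{equation}\label{eq:z}
\begin{split}
z'&=\Lambda z-\tilde B\tilde B^TMz\\
&=-A^Tz+B_0B_0^T(I-M)z+p,
\end{split}
\end{equation}
where $p=\varepsilon z+(B_0B_0^T-\tilde B\tilde B^T)Mz$.

Since $r\ge s$, the symmetric matrix $M$ in \eqref{eq:zM} satisfies $0\le M\le I$. Hence $\|p\|\le3\varepsilon$. Also $z^TMz=\|r^{-\Lambda}y\|^2=1$. This gives the key inequality
\begin{equation}\label{eq:key}
\|(I-M)z\|^2\le z^T(I-M)z=e .
\end{equation}
From \eqref{eq:gram}, \eqref{eq:z} and \eqref{eq:key} we obtain, on the shell,
\begin{align*}
e'&=-\|B_0^Tz\|^2+2(B_0^Tz)^TB_0^T(I-M)z+2z^Tp\\
&\le\|B_0^T(I-M)z\|^2+9\varepsilon\le b\,e+9\varepsilon .
\end{align*}

Suppose that $e$ reaches $\eta$, for the first time at $\theta_1$. Let $\theta_0$ be the last earlier time at which $e\le0$, or the initial time if there is none. Then $z$ is in the shell on $[\theta_0,\theta_1]$, and $e(\theta_0)\le\varepsilon$. Gronwall's inequality gives
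\[
e\le2^b(1+9\ln2)\,\varepsilon\le C\varepsilon<\eta
\]
from $\theta_0$ up to $\min\{\theta_1,\theta_0+\ln2\}$. Hence $\theta_1>\theta_0+\ln2$. Variation of constants in \eqref{eq:z}, with \eqref{eq:key} and \eqref{eq:eps}, now yields
\[
\|z(\theta_0+\ln2)\|\le\kappa\sqrt{1+\varepsilon}+b\sqrt{C\varepsilon}+3\varepsilon<1 .
\]
This is impossible on the shell, so $e<\eta$ throughout.

\emph{Step 4: arrival at the origin.} By Step 3, a solution of mode 2 from $\mathcal T$ satisfies $r<2s$ while $s>0$. It is therefore at the origin when $s$ reaches $0$. Since $\dot s\le-(s/3)^\beta$, this takes time at most $3\bar V^{1-\beta}/(1-\beta)$. As $c_0\le1$, the lemma holds with $c=6/(c_0(1-\beta))$.
\end{proof}

\end{document}
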